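# Two-Point Queries from Birthday Collisions: A Tight Threshold for Model-free LQR with Finitely Many Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model-free Linear Quadratic Regulator (LQR) when every rollout starts from a hidden random state in an unknown pool of $M$ states and reports only its total cost. We give a dual-loop policy gradient method that finds an $\epsilon$-approximate solution with no two-point queries and $\mathcal O(\sqrt{M\log(1/\epsilon)}+\log(1/\epsilon))$ one-point queries, after a start-up cost independent of $\epsilon$. It obtains two-point information by recognizing repeated states from their costs. We prove a matching lower bound for adaptive algorithms that stay in a cost sublevel set, in the range $\log^2M\le\log(1/\epsilon)\le M^{1/3}$. In this range, the two-point oracle complexity falls from $\Theta(\log(1/\epsilon))$ to zero as the one-point budget grows by a constant factor.

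## I. Introduction

Derivative-free policy gradient (PG) methods for LQR use two kinds of feedback. A one-point query runs one gain from a random initial state. A two-point query runs two gains from the same initial state. The second kind gives linear convergence [4], but requires an exact reset.

Toso, Wang and Anderson [1] proposed counting the two kinds separately. Their variance-reduced method is stated to use $\mathcal O(\log^\beta(1/\epsilon))$ two-point queries, $\beta\in(0,1)$, and polylogarithmically many one-point queries. Their analysis assumes that each query returns the exact expected cost. They also note that zeroth-order variance reduction was developed for finite sums, a structure their problem lacks.

LQR becomes a finite sum when the initial state comes from a finite pool, such as a library of scenarios. A learner that cannot request a repeated state will then still receive one by chance. This suggests the following question:

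*If the initial state is drawn from a hidden finite pool, how many one-point queries does it take to replace the two-point queries?*

**Our Contributions:**

- For every distribution with at most $M$ atoms, $\mathcal O(\sqrt M\log(1/\epsilon))$ one-point queries suffice (Proposition 1). The probabilities of the atoms need not be known or comparable.
- A dual-loop method reduces this to $\mathcal O(\sqrt{M\log(1/\epsilon)}+\log(1/\epsilon))$ plus a start-up cost, and queries only stabilizing gains (Theorems 1 and 2).
- In the range above, every algorithm with a small constant fraction of this budget needs $\Omega(\log(1/\epsilon))$ two-point queries (Theorem 3 and Corollary 1).

**Main result overview:** Among $N$ one-point queries, about $N^2/M$ pairs share an initial state. We show that these pairs can serve as *adaptively chosen* two-point queries, and that in the worst case each reveals only a constant number of digits of the optimal gain. The threshold is therefore $N^2/M\asymp\log(1/\epsilon)$. In particular, the problem can be solved without ever drawing most of the pool.

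### A. Related Work

**Model-free LQR:** Global convergence of PG is due to Fazel et al. [2], and Table I lists later bounds. Those results do not assume a finite pool. The ones that avoid both two-point queries and exact costs are polynomial in $1/\epsilon$. Lower bounds for zeroth-order convex optimization and model-free LQR appear in [7], [8] and concern polynomial rates.

*Table I. Query counts, with $b=\log(1/\epsilon)$. The separation $s$ is defined in Assumption 2.*

| Method | Feedback | All queries | Two-point queries |
|---|---|---|---|
| Malik et al. [3] | sampled cost | $\tilde{\mathcal O}(\epsilon^{-2})$ | 0 |
| Moghaddam et al. [5] | sampled discounted cost and a state | $\tilde{\mathcal O}(\epsilon^{-1})$ | 0 |
| Li and Xie [6] | sampled cost | $\tilde{\mathcal O}(\epsilon^{-1})$ | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Mohammadi et al. [4] | sampled cost | $\mathcal O(b)$ | $\mathcal O(b)$ |
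| Toso et al. [1] | exact expected cost | $\mathcal O(b^{3-2\beta})$ | $\mathcal O(b^\beta)$ |
| This paper | sampled cost, finite pool | $\mathcal O(\sqrt M\log\frac{2M}s+\sqrt{Mb}+b)$ | 0 |

**Finite sums without indices:** The closest work is that of Arjevani et al. [9], who adapt SVRG [10] to hidden indices by counting repeated oracle answers. They use gradients at two points per sample and need order $M^2$ queries, which is unavoidable for general finite sums [11]. We use one function value per sample. A square-root dependence is possible because all initial states share the same optimal gain, a property known to make stochastic gradient descent converge linearly [12].

**Techniques:** That $k$ collisions cost only $\sqrt{Mk}$ samples is familiar from cryptanalysis [13]. Our preference for large residuals follows the relaxation method [14], and Lemma 4 is a version of Kalikow's decomposition [15].

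## II. Preliminaries

### A. Discrete-time Linear Quadratic Regulator

Let $x_{\tau+1}=Ax_\tau+Bu_\tau$ and $u_\tau=-Kx_\tau$, with $K\in\mathbb R^{n_u\times n_x}$, $x_0\sim\mathcal X_0$ and cost matrices $Q,R\succ0$. Put $d=n_xn_u$ and $A_K=A-BK$, and write $|\cdot|$ for Euclidean and Frobenius norms. A stabilizing gain incurs the cost $x_0^\top P_Kx_0$, where
$$P_K=Q+K^\top RK+A_K^\top P_KA_K. \tag{1}$$
Let $C(K)=\mathbb E\,x_0^\top P_Kx_0$, with minimizer $K^*$.

**Assumption 1.** A stabilizing gain $K_0\ne K^*$ is given. Moreover, $\mathbb E\,x_0x_0^\top\succeq\sigma I$ with $\sigma>0$, and $\mathbb E|x_0|^4\le m_4$.

Fix $\xi>1$, put $\Delta_0=C(K_0)-C(K^*)$, and define as in [1]
$$\mathcal G=\{K: C(K)-C(K^*)\le\xi\Delta_0\}.$$
An algorithm *succeeds* if all its queries lie in $\mathcal G$ and its output satisfies $C(K_{\rm out})-C(K^*)\le\epsilon$. Throughout, $\epsilon\le1/2$.

### B. Cost Queries from a Finite Pool

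A one-point query at $K$ returns $x_0^\top P_Kx_0$. A two-point query at $(K,K')$ returns $x_0^\top P_Kx_0$ and $x_0^\top P_{K'}x_0$. Each query draws $x_0$ independently, and no state is ever observed.

**Assumption 2.** After identifying $x$ with $-x$, the law $\mathcal X_0$ is supported on at most $M$ nonzero states $z_i$, with probabilities $p_i$. For some $s\in(0,1]$,
$$|z_iz_i^\top-z_jz_j^\top|\ge s\max\{|z_i|^2,|z_j|^2\}\qquad(i\ne j).$$
The learner knows $M$ and $s$, but not the $z_i$ or $p_i$.

Every finite pool of nonzero states satisfies this for some $s$.

Fix a failure probability $\delta$. Constants, including $c>0$ and those in $\mathcal O$ and $\lesssim$, may depend on $(A,B,Q,R,K_0,\xi,\sigma,m_4,\delta)$ and are uniform on compact sets of these data. They never depend on $M$, $s$, $\epsilon$ or the pool. As usual, the algorithms are tuned using such constants.

Write $\ell_i(K)=\log(z_i^\top P_Kz_i)$. The next three lemmas are proved in Appendix A. They hold for every sufficiently small constant $\bar\rho$, and $\mathcal B$ denotes the ball of radius $4\bar\rho$ about $K^*$.

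**Lemma 1 (Local model).** We have $\mathcal B\subset\mathcal G$. There are constants $\mu,\Lambda>0$ and self-adjoint operators $0\preceq H_i\preceq\Lambda I$ with $\sum_ip_iH_i\succeq2\mu I$ such that, for $K=K^*+e\in\mathcal B$,
$$\ell_i(K)=\ell_i(K^*)+\langle e,H_ie\rangle+\mathcal O(|e|^3),\qquad \nabla\ell_i(K)=2H_ie+\mathcal O(|e|^2).$$
Also $|\nabla\ell_i|\le1$, $\nabla^2\ell_i=\mathcal O(1)$ and $C(K)-C(K^*)=\mathcal O(|e|^2)$ on $\mathcal B$. These constants do not depend on $\bar\rho$.

Call a gain $Z$ *$h$-separating* if $|\ell_i(Z)-\ell_j(Z)|>2h$ for all $i\ne j$.

**Lemma 2 (Costs identify states).** Let $Z$ have density $\mathcal O(\rho^{-d})$, supported in a ball of radius $\rho$ inside $\mathcal B$. Then $Z$ fails to be $h$-separating with probability $\mathcal O(M^2\rho^{-1}\sqrt{h/s})$.

**Lemma 3 (Warm start).** There is a procedure with $\mathcal O(1)$ one-point queries that, with probability at least $1-\delta/3$, stays in $\mathcal G$ and returns $K_{\rm w}$ with $|K_{\rm w}-K^*|\le\bar\rho$.

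## III. Collision Algorithms for Model-free LQR

A *table of mean size $n$ at $Z$* is the set of logarithms of the answers to $\mathrm{Poisson}(n)$ one-point queries at $Z$. The hidden set $S$ of indices drawn contains each $i$ independently, with probability $1-e^{-np_i}$.

Fix a tolerance $h$. The *residual* of a later query is its log-answer minus the unique table entry within distance $h$. It is zero if there is no such unique entry.

Suppose $Z$ is $h$-separating and $|\ell_i(K)-\ell_i(Z)|\le h$ for all $i$. Then a query at $K$ that draws $z_i$ has residual
$$\mathbf 1[i\in S]\,\big(\ell_i(K)-\ell_i(Z)\big). \tag{2}$$

Algorithm 1 uses (2) to form finite differences. Below, $\Pi_{K,\rho}$ is the projection onto the ball of radius $\rho$ about $K$.

> **Algorithm 1: PG with collisions**
>
> **Input:** $\rho\le\bar\rho$ and $L$. Set $h=s\rho^6/M^4$, $\eta=1/(8\Lambda)$ and $K=K_{\rm w}$.
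>
> Repeat $L$ times:
> 1. Draw $Z$ uniformly from the ball of radius $\rho$ about $K$. Build a table of mean size $\sqrt M$ at $Z$.
> 2. Draw $m\sim\mathrm{Poisson}(\sqrt M)$ and independent uniform unit matrices $U_1,\dots,U_m$.
> 3. Query each $Z+hU_k$, and let $a_k$ be its residual divided by $h$.
> 4. Set $w_k=(2|a_k|-\|a\|_\infty)_+$ and $v=\sum_kw_ka_kU_k/\sum_kw_k$, with $v=0$ if $a=0$.
> 5. Update $K\leftarrow\Pi_{K_{\rm w},\bar\rho}(Z-\eta v)$.
>
> **Output:** $K$.

Likely states can produce almost all the collisions. The weights $w_k$ keep them from masking the other states once their own gradients are small.

Algorithm 1 discards its table after each step. Algorithm 2 keeps its tables for a whole epoch. It queries the *reflection* of a table's gain through the current iterate, so every collision gives a central difference centered at that iterate.

> **Algorithm 2: Dual-loop PG with reflected queries**
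>
> **Input:** $\tilde K^0$, $\rho_0$, $N$ and a constant $c_1$. Set $\eta=1/(3\Lambda d)$.
>
> For $n=0,\dots,N-1$:
> 1. Set $\rho=\rho_n=\rho_0^{(5/4)^n}$, $b=\log(1/\rho)$, $h=\rho^{3/2}$, $n_1=\sqrt{Mb}$ and $T=\lceil c_1(n_1+b)\rceil$.
> 2. Draw $r$ uniformly from $[\rho^{2/3}/2,\rho^{2/3}]$ and a uniformly random orthonormal basis $U_1,\dots,U_d$.
> 3. Build a table of mean size $n_1$ at each $Z_j=\tilde K^n+rU_j$.
> 4. Starting from $K=\tilde K^n$, repeat $T$ times:
>    - draw $j$ uniformly and query $2K-Z_j$;
>    - with $a$ its residual against table $j$, set $v=-\frac a{4r}U_j$ and $K\leftarrow\Pi_{\tilde K^n,\rho}(K-\eta v)$.
> 5. Set $\tilde K^{n+1}=K$.
>
> **Output:** $\tilde K^N$.

The *complete method* sets $\rho_0=c_0s^6M^{-24}$ for a small constant $c_0$. It runs the warm start, uses Algorithm 1 to come within $\rho_0$ of $K^*$, and then runs Algorithm 2.

## IV. Theoretical Guarantees

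**Proposition 1 (Convergence of Algorithm 1).** If $|K_{\rm w}-K^*|\le\bar\rho$, the output of Algorithm 1 satisfies
$$\mathbb E|K-K^*|^2\lesssim(1-c)^L+\rho^2.$$
Hence $\mathcal O(\sqrt M\log(1/\epsilon))$ one-point queries in expectation suffice for success with probability $1-\delta$.

*Proof:* See Appendix B.

**Remark 1.** Markov's inequality turns our expected query counts into fixed budgets of the same order. All radii and tolerances are polynomial in $s\epsilon/M$.

### A. Stability Analysis

**Theorem 1 (Per-query stability).** If the warm start succeeds, every later query of the complete method lies in $\mathcal B\subset\mathcal G$.

*Proof:* The iterates of Algorithm 1 lie within $2\bar\rho$ of $K^*$, and its queries lie within $\rho+h\le2\bar\rho$ of an iterate. The queries of Algorithm 2 lie within $\sum_n\rho_n+3\rho_0^{2/3}$ of $\tilde K^0$. This is at most $2\bar\rho$ for small $c_0$. ∎

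### B. Convergence Analysis

**Theorem 2 (Query complexity).** Under Assumptions 1 and 2, the complete method, run until $\rho_N\le c\sqrt\epsilon$, succeeds with probability at least $1-\delta$. It makes no two-point queries, and its expected number of one-point queries is
$$\mathcal O\Big(\sqrt M\log(2M/s)+\sqrt{M\log(1/\epsilon)}+\log(1/\epsilon)\Big).$$

**Proof Sketch:** The full proof is in Appendix C.

1) Reflection nearly preserves the cost of each state, so (2) applies throughout an epoch.

2) The $d$ tables contain different states, but they induce nearly the same curvature operator, which is at least $c\min\{1,n_1/M\}I$.

3) An epoch therefore reduces the error from $\rho$ to $\rho^{5/4}$. The epoch costs grow geometrically, so the last one dominates.

### C. Lower Bound

Consider the controllable system
$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I,\quad R=\theta\in[1,2],\quad K_0=[1\;\;0]. \tag{3}$$
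Let $\mathcal P_M$ consist of the instances (3) in which $\mathcal X_0$ is uniform on $M$ states and Assumptions 1 and 2 hold with $\sigma=1/2$, $m_4=9$ and $s=M^{-3}$.

**Theorem 3 (Lower bound).** For each $\xi>1$ there is $c>0$ such that the following holds for $M\ge1/c$ and $\epsilon\le c$. Suppose an adaptive randomized algorithm makes at most $N_1$ one-point and $N_2$ two-point queries, and succeeds with probability at least $2/3$ on every instance of $\mathcal P_M$.

(a) If $N_2=0$, then $N_1\ge c\min\{1/\epsilon,\sqrt M\}$.

(b) If $\log(1/\epsilon)\le M^{1/3}$, then
$$N_2\ge c\log(1/\epsilon)\qquad\text{or}\qquad N_1\ge\min\big\{\epsilon^{-1/3},\,c\sqrt{M\log(1/\epsilon)}\big\}.$$

Both statements also hold with $M=\infty$ for $\mathcal X_0=\mathcal N(0,I)$.

*Proof:* See Appendix D.

**Corollary 1 (Two-point oracle complexity).** There are constants $c,c'>0$ such that the following holds on $\mathcal P_M$, for large $M$ and $\log^2M\le\log(1/\epsilon)\le M^{1/3}$. Given a budget of $N_1$ one-point queries, the least number of two-point queries that allows success with probability $2/3$ is
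$$\begin{cases}\Theta(\log(1/\epsilon)),&N_1\le c\sqrt{M\log(1/\epsilon)},\\[2pt] 0,&N_1\ge c'\sqrt{M\log(1/\epsilon)}.\end{cases}$$

*Proof:* In this range the middle term of Theorem 2 dominates, which gives the second case. Also $\epsilon^{-1/3}\ge\sqrt{M\log(1/\epsilon)}$, so Theorem 3(b) gives the lower bound in the first case. The upper bound in the first case is the rate of [4]. The end of Appendix B verifies it under our assumptions. ∎

**Discussion:** In this range, an intermediate two-point complexity such as $\log^\beta(1/\epsilon)$ can occur only in a constant-factor window of one-point budgets. For Gaussian initial states, Theorem 3 rules it out with any polylogarithmic budget and queries in $\mathcal G$. So the trade-off stated in [1] for exact costs does not extend to sampled costs.

## V. Conclusions and Future Work

With finitely many initial states, chance repetitions can replace exact resets. Their price is $\Theta(\sqrt{M\log(1/\epsilon)})$ one-point queries in the range of Corollary 1.

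For $2\log M\le\log(1/\epsilon)\le\log^2M$, our bounds differ by a factor $\mathcal O(\sqrt{\log M})$. We do not determine the optimal rate at lower accuracy, or beyond $\log(1/\epsilon)=M^{1/3}$, where states begin to occur three times. The algorithms rely on noise-free dynamics and accurately reported costs, and we have not optimized the dependence on dimension.

## Appendix

### A. Proofs of Lemmas 1–3

Put $\bar R=R+B^\top P_{K^*}B$ and $\Gamma(X)=\sum_{\tau\ge0}A_{K^*}^\tau X(A_{K^*}^\top)^\tau$. For a stabilizing $K=K^*+e$, completing the square gives
$$P_K-P_{K^*}=\sum_{\tau\ge0}(A_K^\top)^\tau e^\top\bar Re\,A_K^\tau.$$
In particular,
$$C(K)-C(K^*)\ge\sigma\lambda_{\min}(R)|e|^2. \tag{4}$$
The map $K\mapsto P_K$ is analytic near $K^*$. For symmetric $X$, the same identity gives
$$\operatorname{tr}(P_KX)=\operatorname{tr}(P_{K^*}X)+\operatorname{tr}\big(e^\top\bar Re\,\Gamma(X)\big)+\mathcal O(|X||e|^3). \tag{5}$$

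*Proof of Lemma 1.* Derivatives of $\ell_i$ depend only on $z_i/|z_i|$, so those of order at most three are uniformly bounded near $K^*$. By (5), the expansions hold with
$$H_ie=\frac{\bar Re\,\Gamma(z_iz_i^\top)}{z_i^\top P_{K^*}z_i}.$$
We have $\Gamma(zz^\top)\succeq zz^\top$, and Cauchy–Schwarz gives $\mathbb E[x_0x_0^\top/|x_0|^2]\succeq(\sigma^2/m_4)I$. This yields $\mu$. The cost bound follows from (5). Since $\Delta_0\gtrsim1$ by (4), the remaining claims hold for small $\bar\rho$. ∎

*Proof of Lemma 2.* Fix $i\ne j$, and put
$$X=\frac{z_iz_i^\top-z_jz_j^\top}{\max\{|z_i|^2,|z_j|^2\}},\qquad f(K)=\operatorname{tr}(P_KX).$$
Then $|X|\ge s$. Since $X=\Gamma(X)-A_{K^*}\Gamma(X)A_{K^*}^\top$, the matrix $\Gamma(X)$ has an eigenvalue of modulus $\gtrsim|X|$. Let $y$ be a corresponding unit eigenvector, and let $U=uy^\top$ for any unit vector $u$.

By (5), $|\partial_U^2f(K^*)|\gtrsim|X|$. Third derivatives of $f$ are $\mathcal O(|X|)$, so $|\partial_U^2f|\gtrsim s$ on $\mathcal B$ for small $\bar\rho$. On each chord of $\mathcal B$ parallel to $U$, the set $\{|f|\le t\}$ therefore has length $\mathcal O(\sqrt{t/s})$.

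The inequality $|\ell_i(Z)-\ell_j(Z)|\le2h$ implies $|f(Z)|=\mathcal O(h)$. By Fubini's theorem, it has probability $\mathcal O(\rho^{-1}\sqrt{h/s})$. Sum over pairs. ∎

*Proof of Lemma 3.* The set $\mathcal G$ lies in a compact set of stabilizing gains that is independent of the pool. On $\mathcal G$, the cost has bounded derivatives and satisfies $C(K)-C(K^*)\lesssim|\nabla C(K)|^2$ [2].

Consider a gain with cost gap $\Delta\le\Delta_0$. A gradient step of small constant size, with gradient error at most $\upsilon$, gives a gap of at most $(1-c)\Delta+\mathcal O(\upsilon^2)$. For a small constant $\upsilon$, the gaps stay at most $\Delta_0$ and reach $\sigma\lambda_{\min}(R)\bar\rho^2$ in $\mathcal O(1)$ steps. By (4), this suffices.

Estimate each gradient by coordinate differences of small constant radius. These queries lie in $\mathcal G$ because $\xi>1$. Answers have variance $\mathcal O(1)$, so by Chebyshev's inequality, averaging $\mathcal O(1)$ answers per point gives error at most $\upsilon$ at all steps with probability $1-\delta/3$. ∎

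### B. Proof of Proposition 1

Fix an iteration with an $h$-separating $Z$. Put $e=Z-K^*$ and $g_i=\nabla\ell_i(Z)$, and let $i_k$ be the index drawn by the $k$-th query of step 3. By (2) and Lemma 1,
$$a_k=a_k^\circ+\mathcal O(h),\qquad a_k^\circ:=\mathbf 1[i_k\in S]\langle g_{i_k},U_k\rangle.$$
Let $v^\circ$ be the direction computed from $a^\circ$, and put $\bar a=\|a^\circ\|_\infty$.

Each $w_k$ is 3-Lipschitz in $a$ for the sup norm. Moreover $\sum_kw_k\ge\|a\|_\infty$ and $|v|\le\|a\|_\infty$. By the quotient rule, $a\mapsto v$ is $(1+6m)$-Lipschitz, so
$$|v-v^\circ|=\mathcal O(mh). \tag{6}$$

*Descent.* Condition on $S$, $m$, the indices and $a^\circ$. By rotational symmetry about $g_{i_k}$, whenever $a_k^\circ\ne0$,
$$\mathbb E[a_k^\circ U_k]=(a_k^\circ)^2g_{i_k}/|g_{i_k}|^2.$$
Lemma 1 and $H_i^2\preceq\Lambda H_i$ give $\langle g_i,e\rangle\ge|g_i|^2/(2\Lambda)-\mathcal O(|e|^3)$. Only terms with $|a_k^\circ|\ge\bar a/2$ have positive weight, and $|a_k^\circ|\le|g_{i_k}|$. Thus
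$$\mathbb E\langle v^\circ,e\rangle\ge\bar a^2/(8\Lambda)-\mathcal O(|e|^3).$$
Using $|v^\circ|\le\bar a$ and removing the conditioning,
$$\mathbb E|e-\eta v^\circ|^2\le|e|^2-\eta^2\,\mathbb E\bar a^2+\mathcal O(|e|^3). \tag{7}$$

*A useful collision occurs with constant probability.* For $e\ne0$, the indices with $\langle e,H_ie\rangle\ge\mu|e|^2$ have total probability at least $\mu/\Lambda$. Those that also satisfy $p_i\ge\mu/(2\Lambda M)$ have total probability at least $\mu/(2\Lambda)$. For small $\bar\rho$, each of them has $|g_i|\ge\mu|e|$.

For such an $i$, consider the event that $i\in S$ and that some $k$ has $i_k=i$ and $|\langle g_i,U_k\rangle|\ge|g_i|/(2\sqrt d)$. By Poisson splitting, these events are independent, with probabilities $\gtrsim\min\{1,Mp_i^2\}\gtrsim p_i$. So one of them occurs with probability $\gtrsim1$, and $\mathbb E\bar a^2\gtrsim|e|^2$. For small $\bar\rho$, the right side of (7) is then at most $(1-c)|e|^2$.

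*Recursion.* The projection does not increase the distance to $K^*$. Averaging over $Z$ gives $\mathbb E|Z-K^*|^2\le|K-K^*|^2+\rho^2$. The error (6) contributes $\mathcal O(\rho^2)$. By Lemma 2, $Z$ fails to separate with probability $\mathcal O(\rho^2)$, and the iterates are bounded. Therefore
$$\mathbb E|K_{\rm new}-K^*|^2\le(1-c)\,\mathbb E|K-K^*|^2+\mathcal O(\rho^2).$$
This proves the first claim. For the second, take $\rho=c\sqrt\epsilon$ and $L=\mathcal O(\log(1/\rho))$, and apply Markov's inequality. ∎

If two-point queries are available, replace the table and step 3 by one query at $(Z,Z+hU_1)$. The same proof applies with $m=1$ and $S$ the whole pool. It gives success with $\mathcal O(\log(1/\epsilon))$ two-point queries.

### C. Proof of Theorem 2

Fix an epoch with $|\tilde K^n-K^*|\le\rho$. Every inner iterate $K=K^*+e$ then has $|e|\le2\rho$.

*Step 1: matching is correct.* By Lemma 2 with radius $\rho^{2/3}$, all $Z_j$ are $h$-separating except with probability $\mathcal O(M^2s^{-1/2}\rho^{1/12})$.

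Put $Y=Z_j-K$, so that $|Y-rU_j|\le\rho$. Lemma 1 gives
$$\ell_i(K-Y)-\ell_i(K+Y)=-4\langle Y,H_ie\rangle+\mathcal O(r^3)=-4r\langle U_j,H_ie\rangle+\mathcal O(\rho^2).$$
This is $\mathcal O(\rho^{5/3})$, so its modulus is at most $h$ for small $c_0$. Let $S_j$ be the index set of table $j$, and let $i$ be the index drawn by the query. By (2),
$$v=v^\circ+\mathcal O(\rho^{4/3}),\qquad v^\circ:=\mathbf 1[i\in S_j]\langle U_j,H_ie\rangle U_j. \tag{8}$$

*Step 2: the tables agree.* Put
$$q_i=1-e^{-n_1p_i},\qquad W_j=\sum_{i\in S_j}p_iH_i,\qquad W=\mathbb EW_j=\sum_ip_iq_iH_i.$$
Indices with $p_i<\mu/(\Lambda M)$ contribute at most $\mu I$ to $\sum_ip_iH_i$. All others have $q_i\gtrsim\min\{1,n_1/M\}$. Hence
$$W\succeq\gamma I,\qquad\gamma:=c\min\{1,\sqrt{b/M}\}.$$
The indicators $\mathbf 1[i\in S_j]$ are independent, and $p_i(1-q_i)\le1/n_1$. Therefore
$$\mathbb E\big|(W_j-W)W^{-1/2}\big|^2=\sum_ip_i^2q_i(1-q_i)\operatorname{tr}(W^{-1}H_i^2)\le\frac\Lambda{n_1}\sum_ip_iq_i\operatorname{tr}(W^{-1}H_i)=\frac{\Lambda d}{n_1}.$$
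Write $|e|_W^2=\langle e,We\rangle$. Since $n_1\gamma\gtrsim\sqrt b$, Markov's inequality shows that, except with probability $\mathcal O(b^{-1/2})$,
$$|(W_j-W)e|\le\tfrac12\sqrt{\gamma/d}\,|e|_W\qquad\text{for all }j\text{ and }e. \tag{9}$$

*Step 3: contraction.* Condition on separating gains $Z_j$ and on tables satisfying (9). Using $\sum_j|\langle U_j,e\rangle|\le\sqrt d\,|e|$ and $\sqrt\gamma\,|e|\le|e|_W$, we obtain
$$\mathbb E\langle v^\circ,e\rangle=\frac1d\sum_j\langle U_j,e\rangle\langle U_j,W_je\rangle\ge\frac{|e|_W^2}{2d},$$
$$\mathbb E|v^\circ|^2\le\frac\Lambda d\sum_j\langle e,W_je\rangle\le\frac{3\Lambda}2|e|_W^2.$$
With $\eta=1/(3\Lambda d)$, it follows that
$$\mathbb E|e-\eta v^\circ|^2\le\Big(1-\frac{\eta\gamma}{2d}\Big)|e|^2.$$

The projection ball contains $K^*$. By (8) and Minkowski's inequality, the root mean square error $E_t$ after $t$ inner steps satisfies
$$E_{t+1}\le(1-c\gamma)E_t+\mathcal O(\rho^{4/3}).$$
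We have $T\gamma\gtrsim c_1b$ and $1/\gamma\lesssim\sqrt M$. For a large constant $c_1$, this gives $E_T\lesssim\sqrt M\rho^{4/3}$. Thus $|\tilde K^{n+1}-K^*|\le\rho^{5/4}=\rho_{n+1}$ except with probability $\mathcal O(M\rho^{1/6})$.

*Step 4: summation.* The numbers $b_n=\log(1/\rho_n)$ grow geometrically. The failure probabilities of all epochs therefore sum to
$$\mathcal O\big(b_0^{-1/2}+M^2s^{-1/2}\rho_0^{1/12}\big),$$
which is at most $\delta/3$ for small $c_0$.

The warm start fails with probability at most $\delta/3$. By Proposition 1, reaching distance $\rho_0$ with probability $1-\delta/3$ takes $\mathcal O(\sqrt M\log(2M/s))$ queries. Epoch $n$ takes $\mathcal O(\sqrt{Mb_n}+b_n)$ queries, and every executed epoch has $b_n\lesssim\log(1/\epsilon)$. Summing the geometric series gives the stated count. Lemma 1 converts the final distance $c\sqrt\epsilon$ into a cost gap of at most $\epsilon$, and Theorem 1 keeps all queries in $\mathcal G$. ∎

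### D. Proof of Theorem 3

**The instances.** The stabilizing gains of (3) are $K=(1-\alpha)[1\;\;{-\nu}]$ with $|\alpha|,|\nu|<1$. Substitution in (1) verifies that
$$P_K(\theta)=\begin{bmatrix}1&0\\0&0\end{bmatrix}+\frac2{(1-\alpha^2)(1-\nu^2)}\begin{bmatrix}\alpha^2&\alpha\nu\\\alpha\nu&1\end{bmatrix}+\theta\,\frac{1-\alpha}{1+\alpha}\begin{bmatrix}1&-\nu\\-\nu&1\end{bmatrix}.$$
So $P_K$ is affine in $\theta$, and the functional $\psi(P)=P_{22}-P_{11}$ satisfies
$$\psi(P_K(\theta))=\frac{1+\nu^2}{1-\nu^2}\ge1,\qquad\text{independently of }\theta. \tag{10}$$

Minimizing the trace shows that $K^*(\theta)$ has $\nu=0$ and $\theta=2\alpha/(1-\alpha)^2$, with $\alpha\in(0,1/2)$. By (4), success implies
$$|K_{\rm out}-K^*(\theta)|^2\le2\epsilon. \tag{11}$$
For a given output, (11) confines $\theta$ to a set of diameter $\mathcal O(\sqrt\epsilon)$.

On every instance, $\mathcal G$ lies in the set $\mathcal H$ of stabilizing gains with $\operatorname{tr}P_K(1)\le24\xi$. We may halt the algorithm before any query outside $\mathcal H$. On $\mathcal H$ we have $P_K\succeq I$, and both $P_K$ and $\partial_\theta P_K$ are bounded.

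Draw $z_1,\dots,z_M$ independently from $\mathcal N(0,I)$. The moment conditions hold with probability $1-o(1)$, because $\mathbb E|z_i|^4=8$. So does the separation condition, because $|z_iz_i^\top-z_jz_j^\top|\ge\big||z_i|^2-|z_j|^2\big|$ and $|z_i|^2/|z_j|^2$ has a bounded density. Hence, for large $M$ and every $\theta$, (11) holds with probability at least $0.6$ over the pool and the run.

**Proof of (a).** Choose two parameters at distance $\mathcal O(\sqrt\epsilon)$ for which the events (11) are disjoint. Their transcripts must be at total variation distance at least $0.2$.

Each transcript is within $N_1^2/M$ of the one generated by fresh Gaussian states. In that model an answer is the squared norm of a $\mathcal N(0,P_K(\theta))$ vector, so each query contributes $\mathcal O(\epsilon)$ to the relative entropy. The chain rule and Pinsker's inequality give
$$0.2\le2N_1^2/M+\mathcal O(\sqrt{N_1\epsilon}).\qquad∎$$

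For (b), we simulate the oracle while revealing few binary digits of $\theta$. Given densities $f_\vartheta$ and an interval $J$, put
$$f_J=\operatorname*{ess\,inf}_{\vartheta\in J}f_\vartheta,\qquad\omega(J)=1-\int f_J.$$

**Lemma 4.** Let $\theta$ be uniform on a dyadic interval $I$, and let $I_j\ni\theta$ be the dyadic subinterval of length $2^{-j}|I|$. Suppose $\sum_{j\ge0}\mathbb E\,\omega(I_j)<\infty$. Then one can generate an integer $\kappa\ge0$ and an answer $y$ such that:

- given $\theta$, the answer has density $f_\theta$;
- given $(I_\kappa,y)$, the parameter is uniform on $I_\kappa$;
- $\mathbb E\kappa=\sum_{j\ge0}\mathbb E\,\omega(I_j)$.

*Proof:* Given $\theta$, assign to $(j,y)$ the density $f_{I_j}(y)-f_{I_{j-1}}(y)$, with $f_{I_{-1}}=0$. It is nonnegative and depends on $\theta$ only through $I_j$. For almost every $\theta$, its sum over $j$ is at most $f_\theta$ and has integral one, so it equals $f_\theta$. Finally, $\mathbb P(\kappa>j\mid\theta)=\omega(I_j)$. ∎

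**Lemma 5.** Let $z\sim\mathcal N(0,I)$ and $K,K'\in\mathcal H$.

(i) The densities of the first answer $y=z^\top P_K(\vartheta)z$ satisfy $\omega(J)\lesssim|J|$.

(ii) Given $y$, consider the second answer $y'=z^\top P_{K'}(\vartheta)z$. Either it is a function of $(K,K',y)$ alone, or there is $\theta_0=\theta_0(K,K')\in\mathbb R$ such that its conditional densities satisfy
$$\omega(J)\lesssim(1+y)\Big(|J|+\frac{|J|}{|\theta-\theta_0|}\Big)^{1/3}\qquad\text{for all }\theta\in J\setminus\{\theta_0\}.$$

*Proof:* Let $u=(\cos\phi,\sin\phi)^\top$ be the direction of $z$, and put $q_\vartheta(\phi)=u^\top P_K(\vartheta)u$. The pair $(\phi,y)$ has density
$$\frac1{4\pi q_\vartheta(\phi)}\exp\Big(-\frac y{2q_\vartheta(\phi)}\Big),$$
whose logarithm is $\mathcal O(1+y)$-Lipschitz in $(\vartheta,\phi)$. Hence $f_J(y)\ge e^{-\mathcal O(1+y)|J|}f_\theta(y)$ for $\theta\in J$, which proves (i). The conditional density $\pi_\vartheta(\phi)$ of the angle has the same log-Lipschitz bound, and therefore $\pi_\vartheta\lesssim1+y$.

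For (ii), put $\lambda=\psi(P_{K'})/\psi(P_K)$, which does not depend on $\vartheta$ by (10). Let $D_\vartheta=P_{K'}(\vartheta)-\lambda P_K(\vartheta)$. Then
$$y'/y-\lambda=u^\top D_\vartheta u/q_\vartheta(\phi).$$
If $D$ vanishes identically, then $y'=\lambda y$. Otherwise, let $\theta_0$ minimize $|D_\vartheta|$ over $\mathbb R$. Since $D$ is affine, $|D_\theta|\ge|\partial_\vartheta D|\,|\theta-\theta_0|$.

Fix $\theta\in J\setminus\{\theta_0\}$, and define
$$\zeta^3=|J|+\frac{|J|}{|\theta-\theta_0|},\qquad F_\vartheta(\phi)=\frac{u^\top D_\vartheta u}{|D_\theta|\,q_\vartheta(\phi)}.$$
Passing from $y'$ to $F_\vartheta(\phi)$ is the same affine map for all $\vartheta$, so it preserves $\omega(J)$. We may assume that $(1+y)\zeta$ is below a small constant, since otherwise the claim is trivial. For $\vartheta\in J$,
$$\|F_\theta\|_{C^2}\lesssim1,\qquad\|F_\vartheta-F_\theta\|_{C^1}\lesssim\zeta^3. \tag{12}$$

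We next show that $F_\theta$ is far from constant. Write $P=P_K(\theta)$ and $\bar D=D_\theta/|D_\theta|$. Let $g_0\pm g_1$, with $g_1\ge0$, be the eigenvalues of $P^{-1/2}\bar DP^{-1/2}$. Then $|\bar D-g_0P|\lesssim g_1$. Since $\psi(\bar D)=0$ and $\psi(P)\ge1$, we get $|g_0|\lesssim g_1$. Hence $1=|\bar D|\lesssim g_1$.

Now $F_\theta=g_0+g_1\cos2(\chi-\chi_0)$, where $\chi$ is the angle of $P^{1/2}u$ and $\chi_0$ is a constant. The map $\phi\mapsto\chi$ is uniformly bi-Lipschitz. Call $\phi$ *regular* if $|F_\theta'(\phi)|\ge\zeta$. The other angles have length $\mathcal O(\zeta)$, and so $\pi_\theta$-probability $\mathcal O((1+y)\zeta)$.

By (12), $|F_\theta'|\ge\zeta/2$ within distance $c\zeta$ of a regular angle $\phi$. The intermediate value theorem then gives $\phi'=\phi+\mathcal O(\zeta^2)$ with $F_\vartheta(\phi')=F_\theta(\phi)$. Distinct regular preimages of one value are at least $c\zeta$ apart, so they give distinct $\phi'$. By (12) and the log-Lipschitz bound,
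$$\frac{\pi_\vartheta(\phi')}{|F_\vartheta'(\phi')|}\ge\big(1-\mathcal O((1+y)\zeta)\big)\frac{\pi_\theta(\phi)}{|F_\theta'(\phi)|}.$$
Sum over preimages. For every $\vartheta\in J$, the density of $F_\vartheta$ dominates $1-\mathcal O((1+y)\zeta)$ times the part of the density of $F_\theta$ that comes from regular angles. Integrating proves (ii). ∎

**Proof of (b).** Put $b=\log(1/\epsilon)$. Suppose that $N_2\le cb$ and $N_1\le\min\{\epsilon^{-1/3},c\sqrt{Mb}\}$, where $c$ is small and the constants below do not depend on it. Then $N=N_1+N_2$ satisfies
$$N\le2\epsilon^{-1/3},\qquad N\le2c\sqrt{Mb}.$$

Draw $\theta$ uniformly from $[1,2]$. Reveal the index drawn by each query, and treat a two-point query as two successive evaluations. Stop the run if some state is about to be evaluated a third time. This requires either three queries with the same index, or a two-point query that shares its index with another query. Since $b^3\le M$, its probability is at most
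$$N^3/M^2+2N_2N/M\le8c^3+4c^2.$$

Given $\theta$ and the history, the pool states remain independent. An unseen state is Gaussian, and a state seen once is Gaussian conditioned on its first answer. Every answer before the stop therefore has one of the laws in Lemma 5.

Start by revealing the dyadic interval containing $\theta$ whose length lies in $(\epsilon^{1/3}/2,\epsilon^{1/3}]$. Generate each non-deterministic answer by Lemma 4, and replace the current interval $I$ by $I_\kappa$. This preserves the joint law of $\theta$ and the transcript. By induction, $\theta$ is uniform on the current interval given everything revealed.

By Lemma 5(i), a first evaluation reveals $\mathcal O(\epsilon^{1/3})$ digits in expectation. For $\theta$ uniform on $I$ we have $\mathbb E|\theta-\theta_0|^{-1/3}\lesssim|I|^{-1/3}$. By Lemma 5(ii), a second evaluation therefore reveals, in expectation,
$$\lesssim(1+y)\sum_{j\ge0}(2^{-j}|I|)^{1/3}\big(1+|I|^{-1/3}\big)\lesssim1+y$$
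digits, where $y$ is the first answer of that state.

First answers have bounded conditional means. A later query draws a given earlier index with probability $1/M$, independently of the past. The expected total number of further digits is thus
$$\mathcal O\big(N\epsilon^{1/3}+N_2+N^2/M\big)=\mathcal O(1+cb).$$

By Markov's inequality, at most $b/12$ further digits are revealed, except with probability $\mathcal O(c+1/b)$. In that case the final interval has length at least $\epsilon^{5/12}/2$, so (11) has conditional probability $\mathcal O(\epsilon^{1/12})$.

Altogether, (11) holds with probability $\mathcal O(c+1/b+\epsilon^{1/12})$. This is below $0.6$ for small $c$ and $\epsilon\le c$, a contradiction.

For $\mathcal X_0=\mathcal N(0,I)$ no state repeats across queries, and both proofs apply with the terms containing $1/M$ omitted. ∎
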